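# Generalization Dynamics of Linear Machines of Any Size: A Convergent Hierarchy for Arbitrary Bounded Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean generalization error of a network with a fixed front end whose output weights are trained by gradient descent on $n$ examples. The target is a linear function of the features, observed in noise of constant variance. The features have norm at most $R$ and are otherwise arbitrary in number and distribution, and the learning rate is $\epsilon\le R^{-2}$. We construct a hierarchy of deterministic error curves whose $k$th level involves only functions of $k$ examples. When the number of epochs satisfies $\epsilon tR^2=O(n)$, level $k$ is accurate to $Ce^{-c\sqrt k}$ times an explicit bias-plus-variance scale, uniformly in the sample size, the size of the machine and the feature law. In this range we show that no formula which sees the features only through their covariance and $R$ can have vanishing error. For a fixed nondegenerate machine, the same method reduces the remainder in the theorem of Wang, Venkatesh and Judd to order $n^{-2}$, after adding one explicit term.

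## 1 INTRODUCTION

To decide when to stop training, one needs to know how the generalization error changes from epoch to epoch. Wang, Venkatesh and Judd [14] studied this question for a machine with $d$ fixed features, trained on $n\gg d$ examples. Their main theorem can be written

$$\mathcal E(\alpha_t)=\sigma^2+B(t)+\frac{\sigma^2}{n}d(t)+O\Big(\frac{|\delta|^2}{n}+n^{-3/2}\Big).\tag{1}$$

Here $\delta$ is the initial error, $B(t)$ is the fitting error, and $d(t)$ is the *effective size* of the machine. The constant in the remainder depends on the machine. They left open the case of a machine that is not small compared with the sample.

Later work has gone in two directions. Li, Gan, Shi and Lin [9] extend the leading terms of (1) to kernel machines, with relative error $o_P(1)$. They assume power-law eigenvalues and regular eigenfunctions, and they require the effective size to be polynomially smaller than $n$.

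Random matrix theory allows effective sizes comparable to $n$. See [1, 12] for proportional asymptotics and [5, 10] for dimension-free results on ridge regression. The closest result of this kind is due to Cheng [4], who treats analytic spectral filters, including gradient flow. His whitened features must have independent sub-Gaussian coordinates or satisfy convex concentration. Bounds for gradient descent that are tight up to constant factors are given in [8].

All these formulas see the features only through their covariance. What happens when a large machine is built from histogram cells, radial basis functions or polynomials, whose coordinates are strongly dependent? The covariance then fails to determine the error, even to leading order (Proposition 4.3). We give a description that holds for every bounded feature law. It is a sequence of closed deterministic recursions. The level needed for a prescribed accuracy is independent of $n$, $d$ and $t$ as long as $\epsilon tR^2=O(n)$. For regular kernels with eigenvalues $i^{-\beta}$, $1<\beta<2$, this remains true up to the interpolation scale $\epsilon t\asymp n^\beta$.

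The ingredients have precedents. We use Hoeffding's decomposition [7]. Projecting a random linear equation onto low-order functions of the randomness is the stochastic Galerkin method [6]. Viewing a random matrix as one deterministic operator on a larger space goes back to the augmented space method [11], and a Fock space version is used for matrix concentration in [3]. Our contour integral follows [9], and our decay estimate is modeled on the energy proof of Saint-Venant's principle [13]. What is new, to our knowledge, is the hierarchy for the error curve and its convergence at a rate free of dimension and distribution.

Section 2 describes the machine. Section 3 states the main theorem and applies it to stopping. Section 4 sharpens (1) and shows the limits of formulas based on eigenvalues. Section 5 proves the two theorems.

## 2 THE LEARNING MACHINE

An example is a pair $Z=(X,\xi)$, and its label is

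$$y=\psi(X)'\alpha^*+\xi .$$

The feature vector $\psi=\psi(X)$ takes values in $\mathbb R^d$, or in $\ell^2$ if $d=\infty$. We observe $n\ge2$ independent examples and write $\psi_i=\psi(X_i)$. Put

$$\Phi=\mathbf E\,\psi\psi',\qquad U(Z)=\psi\psi'-\Phi,\qquad \hat\Phi=\frac1n\sum_i\psi_i\psi_i',\qquad b=\frac1n\sum_i\xi_i\psi_i .$$

Gradient descent starts at a deterministic point $\alpha_0=\alpha^*+\delta$. Its error $e_t=\alpha_t-\alpha^*$ satisfies $e_{t+1}=(I-\epsilon\hat\Phi)e_t+\epsilon b$, so

$$e_t=(I-\epsilon\hat\Phi)^t\delta+g_t(\hat\Phi)b,\qquad g_t(s)=\frac{1-(1-\epsilon s)^t}{s}.\tag{2}$$

With $|u|_\Phi=|\Phi^{1/2}u|$, the mean generalization error is $\mathcal E(\alpha_t)=\sigma^2+\mathbf E|e_t|_\Phi^2$. We assume throughout:

* **A1.** $|\psi|\le R$ almost surely, and $\Phi\neq0$.
* **A2.** $\mathbf E[\xi\mid X]=0$ and $\mathbf E[\xi^2\mid X]=\sigma^2$.
* **A3.** $0<\epsilon\le R^{-2}$.

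Boundedness is needed even for (1) to hold at all epochs when $\sigma>0$. Without it, $\epsilon\hat\Phi$ has an eigenvalue above $2$ with positive probability, and the mean error diverges with $t$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Phi$, and let $\delta_i$ be the corresponding coordinates of $\delta$. For $t\ge1$ put $\mu=1/(\epsilon t)$ and

$$B=\sum_i\lambda_i\delta_i^2(1-\epsilon\lambda_i)^{2t},\qquad \bar B=\sum_i\frac{\lambda_i\delta_i^2}{(1+\epsilon t\lambda_i)^2},$$

$$d(t)=\sum_i\big[1-(1-\epsilon\lambda_i)^t\big]^2,\qquad V=\frac{\sigma^2}{n}d(t).$$

We measure errors on the scale $\bar B+V$. Since

$$\frac{\lambda}{\lambda+\mu}\le1-(1-\epsilon\lambda)^t\le\frac{2\lambda}{\lambda+\mu}\qquad(0\le\lambda\le1/\epsilon),\tag{3}$$

this scale is within a factor $4$ of the classical bias-plus-variance expression for ridge regression with penalty $\mu$.

The load on the sample is measured by the maximal leverage $\ell(s)=\operatorname{ess\,sup}\psi'(\Phi+s)^{-1}\psi$ (compare [2]). Set

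$$\eta=\frac{\ell(\mu)}{n},\qquad \tau=\frac{\epsilon tR^2}{n}.$$

Then $\eta\le\tau$, $V\le2\sigma^2\eta$ and $B\le\bar B\le|\delta|_\Phi^2$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

## 3 GENERALIZATION DYNAMICS AND STOPPING TIME

### 3.1 THE MAIN THEOREM

Fix a level $1\le k\le n$. The state is a list $u=(u_0,\dots,u_k)$. Its entry $u_m(Z_1,\dots,Z_m)$ is a symmetric vector-valued function with mean zero in each argument. Write $\mathbf E_j$ for the average over $Z_j$, write $U_j=U(Z_j)$, and put $u_{k+1}=0$. Define

$$
\begin{aligned}
(\mathcal Tu)_m={}&\Phi u_m+\sum_{j=1}^mU_j\,u_{m-1}\big((Z_i)_{i\le m,\,i\ne j}\big)\\
&+\frac1n\sum_{j=1}^m(I-\mathbf E_j)[U_ju_m]+\frac{n-m}{n^2}\,\mathbf E_{m+1}[U_{m+1}u_{m+1}].
\end{aligned}\tag{4}
$$

The level-$k$ dynamics and its error curve are

$$u^0=(\delta,0,\dots,0),\qquad u^{t+1}=u^t-\epsilon\,\mathcal Tu^t+\epsilon\,(0,\xi_1\psi_1,0,\dots,0),$$

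$$\mathcal E_k(t)=\sigma^2+\sum_{m=0}^k\binom nm n^{-2m}\,\mathbf E|u^t_m|_\Phi^2 .\tag{5}$$

This is a deterministic linear recursion on functions of at most $k$ examples. The sample size enters only through scalar coefficients. For instance, the proof shows that the noise contribution at level one is

$$\frac{\sigma^2}{n}\,\mathbf E\,\big|g_t\big((1-\tfrac1n)\Phi+\tfrac1n\psi\psi'\big)\psi\big|_\Phi^2 .$$

**Theorem 3.1** *Assume A1–A3. The following hold for all $d\le\infty$, $n\ge2$, $t\ge1$, $1\le k\le n$ and $\delta$.*

1. *With no further hypothesis,*

$$|\mathcal E(\alpha_t)-\mathcal E_k(t)|\le C(1+\tau)^6\exp\Big(-c\sqrt{\frac{k}{1+\tau}}\Big)(\bar B+V).$$

2. *More generally, suppose that for some $1\le\beta<2$ and $\theta\ge1$,*

$$\ell(s\mu)\le n\theta s^{-1/\beta}\quad\text{for all }s\ge1.\tag{6}$$

*Then, with $C_\beta$ depending only on $\beta$,*

$$|\mathcal E(\alpha_t)-\mathcal E_k(t)|\le C_\beta\,\theta^{6\beta/(2-\beta)}\exp\big(-c\,k^{1-\beta/2}\theta^{-\beta/2}\big)(\bar B+V).$$

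3. *If $k\eta\le c$, then*

$$|\mathcal E(\alpha_t)-\mathcal E_k(t)|\le(Ck\eta)^{k+1}\bar B+(Ck\eta)^kV+C(1+\tau)^6e^{-c/\eta}(\bar B+V).$$

Part 1 is the case $\beta=1$, $\theta=1+\tau$ of part 2, because $\ell(s\mu)\le R^2/(s\mu)=n\tau/s$.

### 3.2 THREE REGIMES AND THE STOPPING TIME

*Small machines.* For a fixed machine with $d<\infty$ we have $\eta=O(1/n)$. By part 3, level $k$ has error $O((1+|\delta|^2)n^{-k-1})$ over any number of epochs polynomial in $n$.

*Machines as large as the sample.* Suppose $R^2=O(n)$ and $\epsilon t=O(1)$. This is the usual proportional scaling when there are $d\asymp n$ features of order one. The load $\eta$ need not be small, but $\tau$ is bounded. Part 1 therefore applies, whatever the dependence among the features.

*Kernel machines at the interpolation scale.* Let $\lambda_i=O(i^{-\beta})$ with $1<\beta<2$. Suppose that the eigenfunctions are uniformly bounded, or that the kernel is rotation invariant with uniform inputs on a sphere. Then

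$$\ell(s)=O\Big(\sum_i\frac{\lambda_i}{\lambda_i+s}\Big)=O(s^{-1/\beta}).$$

Hence (6) holds with bounded $\theta$ for all $\epsilon t=O(n^\beta)$.

The level needed to locate a good stopping time is also independent of the size of the problem.

**Corollary 3.2** *Let $0<\Delta<1/2$, let $t_{\max}\ge1$, and put $\theta=1+\epsilon t_{\max}R^2/n$. Take $k=\min\{n,\lceil C\theta\ln^2(\theta/\Delta)\rceil\}$. Then $|\mathcal E(\alpha_t)-\mathcal E_k(t)|\le\Delta(\bar B+V)$ for $1\le t\le t_{\max}$. If $t_k$ minimizes $\mathcal E_k+\Delta(\bar B+V)$ over this range, then*

$$\mathcal E(\alpha_{t_k})\le\min_{1\le t\le t_{\max}}\big\{\mathcal E(\alpha_t)+2\Delta\,(\bar B(t)+V(t))\big\}.$$

*Proof.* Level $n$ is exact (Section 5.1). For $k<n$, apply part 2 with $\beta=1$. The second assertion follows by using the first at $t_k$ and at $t$. □

Like the optimal stopping time of [14], $t_k$ is defined by the population and is not estimated from the data.

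## 4 THE EFFECTIVE SIZE OF THE MACHINE AND ITS LIMITS

When the load is small, the first terms can be written out. Put $L=I-\epsilon\Phi$ and, with all indices nonnegative,

$$J(t)=\epsilon^2\,\mathbf E\Big|\sum_{i+j=t-1}L^iUL^j\delta\Big|_\Phi^2+2\epsilon^2\sum_{i+j+l=t-2}\delta'\Phi L^{t+i}\,\mathbf E[UL^jU]\,L^l\delta .$$

**Theorem 4.1** *Assume A1–A3 and $\eta\le c$. Then*

$$\Big|\mathcal E(\alpha_t)-\sigma^2-B-V-\frac{J(t)}n\Big|\le C\eta^2\bar B+C\eta V+C(1+\tau)^6e^{-c/\eta}(\bar B+V).$$

*Moreover, $|J(t)|/n\le C\eta\bar B\le CR^2|\delta|^2/n$.*

Thus $J(t)/n$ is the term hidden in the $O(|\delta|^2/n)$ of (1). In the setting of [14] we obtain a bound uniform over all epochs.

**Corollary 4.2** *Fix a machine satisfying A1–A3, with $d<\infty$, $0<\epsilon\lambda_d<1$ and $\limsup_n\mathbf E\,\lambda_{\min}(\hat\Phi)^{-2}<\infty$. Put $\phi(t)=B+V-\sigma^2d/n$. Uniformly in $t\ge1$ and $\delta$,*

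$$\mathcal E(\alpha_t)=\mathcal E(\alpha_\infty)+\phi(t)+\frac{J(t)}n+O\Big(\frac{1+|\delta|^2}{n^2}\Big).$$

*If $\delta$ is fixed and $\delta_d\ne0$, then $\mathcal E(\alpha_\infty)-\inf_{t\ge1}\mathcal E(\alpha_t)=O(n^{-2})$.*

*Proof.* In this proof, constants may depend on the machine. We have $\eta\le R^2/(n\lambda_d)$, and $\tau\le1$ for $t\le n$. For these $t$, Theorem 4.1 gives

$$\mathcal E(\alpha_t)=\sigma^2+B+V+J(t)/n+O\big((1+|\delta|^2)n^{-2}\big).\tag{7}$$

Put $x=(1-\epsilon\lambda_d)^t$, and note that $|J(t)|=O(t^2x^2|\delta|^2)$. The explicit terms in (7) therefore vary by $O((1+|\delta|^2)e^{-cn})$ over $n\le t\le\infty$.

Given the inputs, the excess error is

$$|(I-\epsilon\hat\Phi)^t\delta|_\Phi^2+\frac{\sigma^2}{n}\operatorname{tr}\big[\Phi\hat\Phi\,g_t(\hat\Phi)^2\big].$$

On the event $\lambda_{\min}(\hat\Phi)\ge\lambda_d/2$, this also varies by $O((1+|\delta|^2)e^{-cn})$ over that range. The complementary event has probability $O(e^{-cn})$, by Hoeffding's inequality applied entrywise. There the expression is at most $\lambda_1|\delta|^2+\sigma^2R^2/(n\lambda_{\min}(\hat\Phi))$, and Cauchy–Schwarz makes its contribution exponentially small. So (7) holds for all $t\le\infty$. Subtracting the case $t=\infty$ proves the first assertion.

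For $t\le n^{1/3}$ and large $n$,

$$\phi(t)+J(t)/n\ge\tfrac12\lambda_d\delta_d^2x^2-2\sigma^2dx/n\ge-O(n^{-2}).$$

For $t>n^{1/3}$, both $\phi$ and $J$ are smaller than any power of $1/n$. □

The gain from early stopping for a fixed generic starting point thus lies below the remainder in (1). The gain of order $1/n$ reported in [14, Corollary 3.3] comes from applying (1) afresh at an iterate that depends on the sample. It does not hold for such starting points.

The next result shows that the term $\eta V$ in Theorem 4.1 cannot be improved in general. It also shows that no redefinition of effective size in terms of $\Phi$ can replace the hierarchy.

**Proposition 4.3** *For every $n\ge2$ there are two machines with $d=16n$, $R=\epsilon=1$, $\delta=0$, and the same $\Phi$ and $\sigma$, whose generalization errors differ by at least $\tau V/56$ for all $2\le t\le n$. At $t=n$ the difference is at least $c\sigma^2$.*

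*Proof.* For $p\in\{1,\frac12\}$, let $\psi=0$ with probability $1-p$. Otherwise let $\psi$ be $(2p)^{-1/2}$ times a uniformly chosen coordinate vector. In both cases $\Phi=I/(2d)$.

If $\psi_1\ne0$, it is an eigenvector of $\hat\Phi$ with eigenvalue $(1+N)/(2pn)$, where $N\sim\mathrm{Bin}(n-1,p/d)$. With $w(s)=(g_t(s)/t)^2$, the excess error is

$$\frac{\sigma^2}{n}\mathbf E|g_t(\hat\Phi)\psi_1|_\Phi^2=\frac{\sigma^2t^2}{4dn}\,\mathbf E\,w\Big(\frac{1+N}{2pn}\Big),$$

and the prefactor is at least $V$.

From $g_t(s)=\sum_{j<t}(1-s)^j$ we get $0\le-w'\le t-1$ on $[0,1]$, and $-w'\ge(t-1)e^{-2}$ on $[0,1/n]$. For $p=1$ the expectation is therefore at least $w(\frac1{2n})-\frac{t-1}{32n}$. For $p=\frac12$ it is at most $w(\frac1n)$. The difference is at least

$$\frac{t-1}{2n}\Big(e^{-2}-\frac1{16}\Big)\ge\frac{t}{56n}.$$

At $t=n$ we have $V\ge16(1-e^{-1/32})^2\sigma^2$. □

Both machines have $\tau\le1$, so Theorem 3.1 describes each of them to within $Ce^{-c\sqrt k}V$.

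## 5 PROOFS OF THE THEOREMS

### 5.1 THE HIERARCHY AS A PROJECTION

Let $\mathcal H$ be the complex Hilbert space of square-integrable vector-valued functions of $(Z_1,\dots,Z_n)$, with $\|f\|^2=\mathbf E|f|^2$. Write

$$\|f\|_\Phi=\|\Phi^{1/2}f\|,\qquad\|f\|_\pm=\|(\Phi+\mu)^{\pm1/2}f\|.$$

Hoeffding's orthogonal decomposition is

$$f=\sum_Sf_S,\qquad f_S=\prod_{i\in S}(I-\mathbf E_i)\prod_{i\notin S}\mathbf E_i\,f.$$

The part of *degree* $m$ is $f_m=\sum_{|S|=m}f_S$. Let $P_k$ project onto the space $\mathcal H_k$ of degree at most $k$, so that $\mathcal H_k=\mathcal H$ for $k\ge n$. Let $T$ be multiplication by $\hat\Phi$, and let $T_k=P_kT$ on $\mathcal H_k$. These operators are self-adjoint, with spectra in $[0,1/\epsilon]$.

Associate with a state $u$ the function $f=\sum_{|S|\le k}n^{-|S|}u_{|S|}(Z_S)$. In

$$Tf=\Phi f+\frac1n\sum_iU_if,$$

a term $U_if_S$ with $i\notin S$ lies in the component $S\cup\{i\}$. For $i\in S$, it splits into $(I-\mathbf E_i)U_if_S$ in the component $S$ and $\mathbf E_iU_if_S$ in the component $S\setminus\{i\}$. A set of size $m$ receives $n-m$ terms of the last kind. Thus (4) represents $T_k$, and

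$$\mathcal E_k(t)=\sigma^2+\|(I-\epsilon T_k)^t\delta+g_t(T_k)b\|_\Phi^2 .$$

In particular, $\mathcal E_n(t)=\mathcal E(\alpha_t)$.

The functions of the inputs alone form a subspace invariant under the self-adjoint operators $T$, $P_k$ and $\Phi$. It contains $\delta$ and is orthogonal to $b$. The two terms inside the norm are therefore $\Phi$-orthogonal, and we treat them separately.

Let $\Gamma$ be the positively oriented quadrilateral for which $\epsilon\Gamma$ has vertices $-1/t$, $1-i/2$, $3/2$, $1+i/2$. The left sides of $\epsilon\Gamma$ have slopes of modulus at least $1/4$. Its right sides are at distance at least $1/(2\sqrt2)$ from $[0,1]$. Hence

$$|s-z|\ge\frac{s+\mu}{6}\qquad(0\le s\le1/\epsilon,\ z\in\Gamma).\tag{8}$$

At a fraction $x$ of the way along a left side from $-1/t$, we have $|1-\epsilon z|\le1+1/t-x/2$. On the right sides, $|1-\epsilon z|\le1/2$. So $\int_\Gamma|1-\epsilon z|^t|dz|\le C\mu$. Since $|z|\ge\mu/6$, the measures

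$$d\nu_0=-\frac{(1-\epsilon z)^t\,dz}{2\pi i\,\mu},\qquad d\nu_1=\frac{(1-\epsilon z)^t\,dz}{2\pi i\,z}$$

have total variation at most $C$.

Put $G_k=(T_k-z)^{-1}$, $G=G_n$ and $F=(\Phi-z)^{-1}$. Cauchy's formula gives

$$(I-\epsilon T_k)^t\delta=\int G_k(\mu\delta)\,d\nu_0,\qquad g_t(T_k)b=\int G_kb\,d\nu_1.\tag{9}$$

From now on $z\in\Gamma$, and $(p,v,\kappa)$ denotes either $(0,\mu\delta,\sqrt{\bar B})$ or $(1,b,\sqrt V)$. In both cases $v$ has pure degree $p$.

### 5.2 ENERGY ESTIMATES

Write $T=A^*A$, where $Af=(n^{-1/2}\psi_i'f)_{i\le n}$ is an $n$-tuple of scalar random variables. Split $A=A_0+A_1$, with

$$(A_0f)_i=n^{-1/2}\psi_i'\mathbf E_if,\qquad(A_1f)_i=n^{-1/2}\psi_i'(I-\mathbf E_i)f.$$

Say that a tuple has *grade* $j$ if its $i$th entry has only Hoeffding components with $|S\setminus\{i\}|=j$. Different grades are orthogonal. The map $A_0$ sends degree $m$ to grade $m$, and $A_1$ sends degree $m$ to grade $m-1$.

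Suppose that $N$ is a deterministic operator with $\psi\psi'\preceq nN$ almost surely. Then also $\Phi\preceq nN$. The operator $\sum_i(I-\mathbf E_i)$ equals $m$ on degree $m$, and $\mathbf E_if$ is independent of $\psi_i$. Therefore

$$\|A_0f_m\|^2=\Big(1-\frac mn\Big)\|f_m\|_\Phi^2,\qquad\max\Big\{\|A_1f_m\|^2,\ \frac mn\|f_m\|_\Phi^2\Big\}\le m\langle f_m,Nf_m\rangle.\tag{10}$$

Two admissible choices are $N=\tau\mu I$ and $N=\eta(\Phi+\mu)$.

On degree $m$, the operator $D=T-\Phi$ is the sum of

$$D_\uparrow=A_1^*A_0,\qquad D_\downarrow=A_0^*A_1,\qquad D_\circ=A_1^*A_1-\frac mn\Phi.$$

These respectively raise the degree by one, lower it by one, and preserve it.

For $f\in\mathcal H$, let $a_j=\|A_0f_j+A_1f_{j+1}\|$ be the norm of the grade-$j$ part of $Af$. Define the tail energies and the total energy by

$$Q_m(f)=\sum_{j\ge m}\big(a_j^2+\mu\|f_j\|^2\big),\qquad Q(f)=Q_0(f)=\|Af\|^2+\mu\|f\|^2 .$$

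By (8),

$$Q(f)\le6\,\big|\,\|Af\|^2-z\|f\|^2\big|.\tag{11}$$

Using $\|A_0f_j\|^2\le2a_j^2+2\|A_1f_{j+1}\|^2$ in (10) and summing over $j\ge m$ gives

$$\|f_{\ge m}\|_\Phi^2\le2\sum_{j\ge m}a_j^2+3\sum_{j\ge m}j\langle f_j,Nf_j\rangle.\tag{12}$$

The next lemma bounds the entire energy above a given degree by a single boundary term.

**Lemma 5.1** *Let $h=G_Kr$, where $r\in\mathcal H_K$ has degree less than $m$. Then $Q_m(h)\le6a_{m-1}\|A_1h_m\|$, with $a_j$ computed for $h$.*

*Proof.* Pair the equation $(T_K-z)h=r$ with $h_{\ge m}$. The tuple $Ah_{\ge m}$ consists of the grades $j\ge m$ of $Ah$, together with $A_1h_m$ in grade $m-1$. Hence

$$\Big|\sum_{j\ge m}a_j^2-z\|h_{\ge m}\|^2\Big|\le a_{m-1}\|A_1h_m\|.$$

Also $\sum_{j\ge m}a_j^2\le\|Ah_{\ge m}\|^2\le\|h_{\ge m}\|^2/\epsilon$. So (8) bounds the left side below by $Q_m(h)/6$. □

**Lemma 5.2** *If $r\in\mathcal H_m$ and $m\ge1$, then $\|Gr\|_+\le Cm(1+\tau)^2\|r\|_-$.*

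*Proof.* Let $h=Gr$ and $x=\sum_jj\mu\|h_j\|^2$, and take $N=\tau\mu I$. Lemma 5.1, (10) and Cauchy–Schwarz give

$$x-mQ(h)\le\sum_{j>m}Q_j(h)\le6\sqrt{\tau xQ(h)}.$$

So $x\le(2m+36\tau)Q(h)$. By (12),

$$\|h\|_+^2\le2Q(h)+3\tau x\le Cm(1+\tau)^2Q(h).$$

Finally, (11) gives $Q(h)\le6\|h\|_+\|r\|_-$. □

**Lemma 5.3** *There is $f^\circ$ of pure degree $p$ with $\|f^\circ\|_\Phi\le C\kappa$ and $(T-z)f^\circ=v+D_\uparrow f^\circ$.*

*Proof.* For $p=0$, take $f^\circ=\mu F\delta$ and use (8).

For $p=1$, put $\Phi^\circ=(1-1/n)\Phi$ and

$$\chi_i=(\Phi^\circ+\psi_i\psi_i'/n-z)^{-1}\psi_i,\qquad f^\circ=\frac1n\sum_i\xi_i\chi_i .$$

Then

$$(T-z)f^\circ-b=n^{-2}\sum_{i\ne j}\xi_iU_j\chi_i.$$

This has pure degree two, so it equals $D_\uparrow f^\circ$. In particular, $f^\circ=G_1b$.

The spectrum of $\Phi^\circ+\psi_i\psi_i'/n$ lies in $[0,1/\epsilon]$, so (8) gives

$$|\psi_i'\chi_i|/n\le6\,\psi_i'(\Phi^\circ+\psi_i\psi_i'/n+\mu)^{-1}\psi_i/n\le6.$$

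Now $\chi_i=(1-\psi_i'\chi_i/n)(\Phi^\circ-z)^{-1}\psi_i$. Since $n\ge2$, it follows that $|\chi_i|_\Phi\le C|(\Phi+\mu)^{-1}\psi_i|_\Phi$. By A2 and (3),

$$\|f^\circ\|_\Phi^2=\frac{\sigma^2}{n}\mathbf E|\chi_1|_\Phi^2\le\frac{C\sigma^2}{n}\sum_i\frac{\lambda_i^2}{(\lambda_i+\mu)^2}\le CV.\qquad\square$$

### 5.3 PROOF OF THEOREM 3.1, PARTS 1 AND 2

Assume (6). For a level $K\ge1$, put $\Lambda=(6K\theta)^\beta$. Then $\ell(\Lambda\mu)\le n/(6K)$, so $N=(\Phi+\Lambda\mu)/(6K)$ is admissible.

For $f\in\mathcal H_K$, the last term of (12) is at most $\frac12\|f_{\ge m}\|_\Phi^2+\frac12\Lambda\mu\|f_{\ge m}\|^2$. Absorbing the first of these terms, and then using (10), we obtain

$$\|f_{\ge m}\|_\Phi^2\le\Lambda Q_m(f),\qquad\|A_1f_{\ge m}\|^2\le\Lambda Q_m(f)\qquad(f\in\mathcal H_K).\tag{13}$$

*Total energy.* Let $h=G_Kv-f^\circ=-G_KP_KD_\uparrow f^\circ$. By (11), (13) and Lemma 5.3,

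$$Q(h)\le6\|A_1h\|\,\|A_0f^\circ\|\le C\kappa\sqrt{\Lambda Q(h)}.$$

Therefore

$$Q(h)\le C\Lambda\kappa^2,\qquad\|G_Kv\|_\Phi\le C\Lambda\kappa.\tag{14}$$

*Decay in the degree.* The source $P_KD_\uparrow f^\circ$ has degree at most two. For $m\ge2$ and an integer $w\ge1$, Lemma 5.1 and (13) give

$$wQ_{m+w}(h)\le\sum_{j=m+1}^{m+w}Q_j(h)\le6\Big(\sum_{j\ge m}a_j^2\Big)^{1/2}\|A_1h_{\ge m}\|\le6\sqrt\Lambda\,Q_m(h).$$

So the tail energy halves every $\lceil12\sqrt\Lambda\rceil$ degrees, and

$$Q_m(h)\le C\Lambda e^{-cm/\sqrt\Lambda}\kappa^2.\tag{15}$$

*Comparison of two levels.* Take $K=2k$, and write $G_{2k}v-G_kv=h_{>k}+g$ with $g\in\mathcal H_k$. This difference is annihilated by $P_k(T-z)$. Pairing with $g$ gives

$$\|Ag\|^2-z\|g\|^2=-\langle Ag,Ah_{>k}\rangle,$$

so $Q(g)\le36Q(h_{>k})$ by (11). Moreover,

$$Q(h_{>k})=Q_{k+1}(h)+\|A_1h_{k+1}\|^2\le2\Lambda Q_{k+1}(h).$$

With (13) and (15), this yields

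$$\|G_{2k}v-G_kv\|_\Phi\le C\Lambda^{3/2}e^{-ck/\sqrt\Lambda}\kappa\le C(\theta y_k)^\zeta e^{-cy_k}\kappa,$$

where $y_k=k^{1-\beta/2}\theta^{-\beta/2}$ and $\zeta=3\beta/(2-\beta)$.

Sum this estimate over the levels $k,2k,4k,\dots$. Along these levels $y$ grows geometrically, because $\beta<2$. Using also (14) at $K=1$, we get

$$\|Gv-G_kv\|_\Phi\le C_\beta\theta^\zeta e^{-cy_k}\kappa,\qquad\|Gv\|_\Phi+\|G_kv\|_\Phi\le C_\beta\theta^\zeta\kappa.\tag{16}$$

Integrate against $\nu_p$ as in (9), and use

$$\big|\|f\|_\Phi^2-\|g\|_\Phi^2\big|\le\|f-g\|_\Phi\,(\|f\|_\Phi+\|g\|_\Phi).$$

Adding the cases $p=0$ and $p=1$ proves part 2, and hence part 1. □

### 5.4 PROOF OF THEOREM 3.1, PART 3

Take $N=\eta(\Phi+\mu)$ in (10). By duality,

$$
\begin{gathered}
\|D_\uparrow f_m\|_-\le\sqrt{(m+1)\eta}\,\|f_m\|_\Phi,\qquad\|D_\downarrow f_m\|_-\le\sqrt{m\eta}\,\|f_m\|_+,\\
\|D_\circ f_m\|_-\le m\eta\|f_m\|_+ .
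\end{gathered}\tag{17}
$$

For the last bound, note that $D_\circ$ is a difference of two forms, each lying between $0$ and $m\eta\|f_m\|_+^2$. By (8), $\|Fr\|_+\le6\|r\|_-$.

The norm $\|v\|_-$ can be much larger than $\kappa$, so we need a finer seminorm. For a bounded complex function $\gamma$, put $b[\gamma]=\frac1n\sum_i\xi_i\gamma(\psi_i)\psi_i$. Define

$$[\![r]\!]=\inf\Big\{|(\Phi+\mu)^{-1}u|_\Phi+\|\gamma\|_\infty\sqrt V+\|\tilde r\|_-\ :\ r=u+b[\gamma]+\tilde r\Big\},$$

where $u$ ranges over constant vectors. Then $[\![v]\!]\le\kappa$, and $P_k$ is a contraction for this seminorm when $k\ge1$. Let $M=-DF$.

**Lemma 5.4** *There is an absolute constant $C_0\ge576$ such that, if $r\in\mathcal H_m$, $m\ge1$ and $m\eta\le1$, then*

$$\|Fr\|_\Phi\le6[\![r]\!],\qquad[\![Mr]\!]\le\sqrt{C_0m\eta}\,[\![r]\!],\qquad\|Gr\|_\Phi\le Cm(1+\tau)^3[\![r]\!].$$

*Proof.* We check each summand of a decomposition of $r$. Necessarily $\tilde r\in\mathcal H_m$. The first bound follows from (8), A2 and (3).

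For the second bound, (17) gives

$$\|Mu\|_-\le\sqrt\eta\,|Fu|_\Phi,\qquad\|M\tilde r\|_-\le24\sqrt{m\eta}\,\|\tilde r\|_-.$$

Put $\gamma_0(\psi)=\psi'F\psi/n$, so that $|\gamma_0|\le6\eta$. Put $D^{(i)}=\frac1n\sum_{j\ne i}U_j-\frac1n\Phi$. Then

$$DFb[\gamma]=b[\gamma\gamma_0]+\frac1n\sum_i\xi_i\gamma(\psi_i)D^{(i)}F\psi_i.\tag{18}$$

For a fixed vector $x$,

$$\|D^{(i)}x\|_-^2=\frac{n-1}{n^2}\|U_1x\|_-^2+\frac1{n^2}\|\Phi x\|_-^2\le\frac1n\|\psi_1\psi_1'x\|_-^2\le\eta|x|_\Phi^2.$$

The operator $D^{(i)}$ is independent of $Z_i$, and the terms of the sum in (18) are orthogonal by A2. So that sum has $\|\cdot\|_-$ norm at most $6\|\gamma\|_\infty\sqrt{\eta V}$. This proves the second bound.

For the third bound, use Lemma 5.2 on $\tilde r$. Use (16) with $\beta=1$ on the real and imaginary parts of $u$. By A2, $\|Gb[\gamma]\|_\Phi\le\|\gamma\|_\infty\|Gb\|_\Phi$, and (16) applies again. □

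Let $m_*=\lfloor1/(4C_0\eta)\rfloor$, and fix an integer $1\le q\le m_*$. Put

$$\rho=\sqrt{C_0q\eta}\le\tfrac12,\qquad\omega=(1+\tau)^3e^{-c/\eta},\qquad w_j=FM^jv.$$

Since $M^jv\in\mathcal H_{j+1}$, Lemma 5.4 gives

$$[\![M^jv]\!]\le\kappa\prod_{i=1}^j\sqrt{C_0i\eta}\qquad(j\le m_*),$$

and each factor is at most $1/2$. The resolvent identity $G=F+GM$ gives $Gv=\sum_{j<m_*}w_j+GM^{m_*}v$. Since $(m_*+1)2^{-m_*}\le Ce^{-c/\eta}$, we obtain, for $0\le l\le q$,

$$\|w_l\|_\Phi\le C\rho^l\kappa,\qquad\Big\|Gv-\sum_{j<l}w_j\Big\|_\Phi\le C(\rho^l+\omega)\kappa.\tag{19}$$

Set $Y=\int Gv\,d\nu_p$ and $W_j=\int w_j\,d\nu_p$. Apply (19) in the identity

$$\|Y\|_\Phi^2-\sum_{i+j<q}\langle W_i,W_j\rangle_\Phi=\sum_{i<q}\Big\langle W_i,\,Y-\sum_{j<q-i}W_j\Big\rangle_\Phi+\Big\langle Y-\sum_{i<q}W_i,\,Y\Big\rangle_\Phi.$$

The result is

$$\Big|\|Y\|_\Phi^2-\sum_{i+j<q}\langle W_i,W_j\rangle_\Phi\Big|\le C(q\rho^q+\omega+\omega^2)\kappa^2.\tag{20}$$

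Now take $q=2(k+1-p)$. Then $k\le q\le m_*$ when $k\eta\le c$. On $\mathcal H_k$, the map $P_kM$ has norm at most $\rho$ for both $\|\cdot\|_-$ and $[\![\cdot]\!]$. Hence

$$G_kv=\sum_{j\ge0}F(P_kM)^jv.$$

Estimates (19) and (20) thus hold at level $k$, with $P_kM$ in place of $M$ and with $\omega=0$.

The sums over $i+j<q$ in the two versions of (20) are equal. To see this, expand $\langle W_i,W_j\rangle_\Phi$ by degrees. Each term follows a path of $i+j$ steps that starts and ends at degree $p$ and changes by at most one per step. Such a path needs at least $q$ steps to visit degree $k+1$, so the projections remove nothing.

Finally, $q\rho^q\le(Ck\eta)^{k+1-p}$. Adding the cases $p=0$ and $p=1$ proves part 3. □

### 5.5 PROOF OF THEOREM 4.1

*The noise term.* Use (20) with $p=1$ and $q=2$. Here $W_0=g_t(\Phi)b$ has pure degree one, and $\|W_0\|_\Phi^2=V$. By (18), the degree-one part of $w_1$ is

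$$-Fb[\gamma_0]+\frac1nF\Phi Fb.$$

We have $|\gamma_0|\le6\eta$. Also $\|F\Phi\|/n\le6\eta$, because $\Phi\preceq n\eta(\Phi+\mu)$. Hence $|\langle W_0,W_1\rangle_\Phi|\le C\eta V$, and the noise contribution differs from $V$ by at most $C(\eta+\omega+\omega^2)V$.

*The initial error.* Use (20) with $p=0$ and $q=4$. By Cauchy's formula, $W_j$ is the coefficient of $s^j$ in $(L-s\epsilon D)^t\delta$. In particular, $W_0=L^t\delta$ is constant and $W_1$ has pure degree one.

The terms with $i+j=0$ and $i+j=1$ are therefore $B$ and $0$. Since $D=\frac1n\sum_iU_i$ is an average of independent centered terms, those with $i+j=2$ add up to $J(t)/n$.

From $w_{j+1}=-FDw_j$ and (17), we obtain in turn

$$\|w_1\|_+\le C\eta^{1/2}\kappa,\qquad\|(w_2)_0\|_+\le C\eta\kappa,$$

$$\|(w_2)_1\|_+\le C\eta^{3/2}\kappa,\qquad\|(w_3)_0\|_+\le C\eta^2\kappa,$$

where the outer subscript denotes the degree. The first two bounds give $|J(t)|/n\le C\eta\bar B$. The last two show that the terms with $i+j=3$ are $O(\eta^2\bar B)$. Together with (20), this proves the expansion.

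Finally,

$$\eta\bar B\le\tau\bar B=\frac{R^2}{n}\sum_i\delta_i^2\frac{\epsilon t\lambda_i}{(1+\epsilon t\lambda_i)^2}\le\frac{R^2|\delta|^2}{4n}.\qquad\square$$

## 6 CONCLUDING REMARKS

The effective size of [14] describes generalization while the load on the sample is small. Once the load is of order one, the covariance no longer suffices. The error is nevertheless governed by interactions among a bounded number of examples. That number depends only on the required accuracy and on the parameters in (6).

For features satisfying the hypotheses of [4], the covariance formulas given there are simpler than (5), and they allow unbounded features. Our result covers bounded feature laws for which such formulas fail. We have not proved convergence at a level independent of $n$ at the interpolation scale when $\beta\ge2$, since the sum leading to (16) then gives no decay. Estimating the curves $\mathcal E_k$ from the data, so as to obtain a size selection criterion, also remains open.

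## References

[1] Ali, A., J. Z. Kolter and R. J. Tibshirani (2019) A continuous-time view of early stopping for least squares regression. *AISTATS*.

[2] Bach, F. (2013) Sharp analysis of low-rank kernel matrix approximations. *COLT*.

[3] Bandeira, A. S., D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang (2026) Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

[4] Cheng, C. (2026) Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

[5] Cheng, C. and A. Montanari (2024) Dimension free ridge regression. *Annals of Statistics* 52.

[6] Ghanem, R. and P. Spanos (1991) *Stochastic Finite Elements: A Spectral Approach*. Springer.

[7] Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

[8] Kim, J., H. Fu, P. Bartlett, J. D. Lee and J. Wu (2026) Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

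[9] Li, Y., W. Gan, Z. Shi and Q. Lin (2024) Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.

[10] Misiakiewicz, T. and B. Saeed (2024) A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

[11] Mookerjee, A. (1973) A new formalism for the study of configuration-averaged properties of disordered systems. *Journal of Physics C* 6.

[12] Stark, T. and N. Dörnemann (2026) Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.

[13] Toupin, R. A. (1965) Saint-Venant's principle. *Archive for Rational Mechanics and Analysis* 18.

[14] Wang, C., S. S. Venkatesh and J. S. Judd (1994) Optimal stopping and effective machine complexity in learning. *Advances in Neural Information Processing Systems* 6.
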